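# Sharp Bounds on Variable Fixing for Mixed-Integer Programs with Bounded Integer Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of variable fixings needed so that every instance of a parametric mixed-integer program keeps an exact optimum under at least one of them. We assume that the $N$ binary variables have a fixed linear cost and otherwise enter the problem only through a fixed integer matrix with $m$ rows and columns of $\ell_1$ norm at most $k$. We prove that $(C_k/\gamma)^m$ fixings suffice to leave at most $\gamma N$ variables free, however large $N$ is. Here $C_k$ is quasipolynomial in $k$. In the worst case, $(1/(2\gamma))^m$ fixings are necessary once $\gamma N\ge m$. Suppose next that the optimal solutions have at most $r\ge m$ ones and that $\rho r$ variables may stay free. For fixed $k$, large $m$ and $2\le\rho\le m^{k-1/2}$, the worst-case number of fixings is $\exp\Theta_k\big(m\rho^{-1/k}(\log\rho)^{1-1/k}\big)$. For a dataset of consistently tie-broken optima, fixings that meet these upper bounds can be built in expected polynomial time.

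**Keywords:** Mixed-integer optimization; variable fixing; parametric programming; containers; sample complexity.

## 1 Introduction

When a mixed-integer program is solved many times with changing data, a common shortcut is to fix binary variables before calling the solver. Bertsimas & Stellato (2022) store a list of complete assignments, called strategies, and learn to select one. Anonymous (2027) allow a strategy to leave variables unassigned, and calibrate the unassigned set by conformal prediction. Their guarantee controls solution quality. It does not bound the size of the problem left to the solver.

That paper also asks whether a parametric family can be covered by few strategies that each leave few variables free. It shows that optimizing this trade-off on a dataset is NP-hard, and leaves open which trade-offs are achievable.

Suppose the binary variables enter $m$ constraints through small integer coefficients. Storing one solution for each right-hand side can require $(N/m)^m$ strategies. One would like nearby right-hand sides to share a strategy. However, a unit change in the right-hand side can move an integer optimum by a distance exponential in $m$ (Berndt et al., 2021). Moreover, solutions that are close to a common center can deviate from it in different places, and a strategy must leave all of those places free.

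We show that neither effect forces the number of strategies to grow with $N$. The closest earlier results are the sparsification lemmas for set cover and Hamiltonicity of Chen et al. (2026) and Koana et al. (2026). They concern problems whose solutions have $O(m)$ elements. Our results allow signed coefficients, binding upper bounds on the variables, and solutions of any size. Appendix A discusses these and other connections.

### 1.1 Contributions

All results assume a fixed linear cost on the binary variables and a fixed integer matrix with $m$ rows and column norms at most $k$.

- *A bound independent of the number of variables.* A list of $(C_k/\gamma)^m$ strategies fixes a $1-\gamma$ fraction of the variables and retains an exact optimum of every instance. For $\gamma N\ge m$, this is optimal up to the value of $C_k$.
- *The rate for sparse solutions.* When the budget of free variables exceeds the solution size, we determine the logarithm of the worst-case number of strategies up to a factor depending only on $k$, in the range stated in Theorem 2.2.
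- *Construction from data.* Thresholding conditional frequencies of stored optima attains both upper bounds on a dataset. For i.i.d. instances and fixed $\gamma$, the number of samples needed to cover new instances is also independent of $N$.

## 2 Strategy sets for parametric programs

We first describe the family and the covering problem. We then state the bounds and the construction. Logarithms are natural, and $C$ denotes absolute constants that may differ between occurrences.

### 2.1 The parametric family

Fix $c\in\mathbf R^N$ and $A\in\mathbf Z^{m\times N}$ with columns satisfying $\|a_j\|_1\le k$, where $k\ge1$ is an integer. For each $\theta\in\Theta$, consider

$$
\text{minimize}\quad c^Tx+g_\theta(Ax)\qquad\text{subject to}\quad x\in\{0,1\}^N. \tag{1}
$$

The functions $g_\theta:\mathbf Z^m\to\mathbf R\cup\{+\infty\}$ are arbitrary, provided each instance is feasible.

Infinite values of $g_\theta$ express constraints such as $Ax\le b(\theta)$. Continuous variables that interact with $x$ only through $Ax$ are absorbed into $g_\theta$ by minimizing over them. Cost variation within the row space of $A$ is absorbed as well. Every constraint on $x$ must be represented in $A$, including constraints that do not vary. A dense matrix with entries bounded by $\Delta$ has $k\le m\Delta$.

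Let $x^\star(\theta)$ be the lexicographically smallest optimum. The family has *radius at most* $r$ if all the vectors $x^\star(\theta)$ lie within Hamming distance $r$ of one vector $x^0\in\{0,1\}^N$. The choice $r=N$ is always valid.

### 2.2 Strategies and covers

We use the terminology of Anonymous (2027).

**Definition 2.1 (Covering).** A *strategy* is a vector $\sigma\in\{0,1,?\}^N$. Its *free* variables are those marked $?$. It *retains* $x$ if $x_j=\sigma_j$ for every other $j$. A set of strategies *covers* the family if each instance has an optimum retained by one of them.

**Definition 2.2 (Worst-case cover size).** For a positive integer $r$, let $M(m,k,r,K)$ be the least $M$ such that every family (1) with $m$ rows, column norms at most $k$ and radius at most $r$ is covered by at most $M$ strategies, each with at most $K$ free variables. The number $N$ is unrestricted.

### 2.3 Fixing most of the variables

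The first theorem treats budgets below the radius. Its proof is in Appendix B.3.

**Theorem 2.1.** *Let $C_k=(2k)^{C\log(2k)}$. For $0<K\le r$,*

$$
M(m,k,r,K)\le (C_k\,r/K)^m .
$$

*If also $K\ge m$, then $M(m,k,r,K)\ge (r/(2K))^m$, and a family with $N=r$ witnesses this.*

Taking $r=N$ removes every assumption on the solutions.

**Corollary 2.1.1.** *For $0<\gamma\le1$, every family (1) is covered by at most $(C_k/\gamma)^m$ strategies, each with at most $\gamma N$ free variables.*

Independence of $N$ also gives a result for general integer variables $0\le z_j\le U_j$ with a fixed separable convex cost. Write $z_j$ as a sum of $U_j$ binary variables carrying its successive marginal costs. The corollary then gives at most $(C_k/\gamma)^m$ boxes, each with side lengths summing to at most $\gamma\sum_jU_j$, that together contain an optimum of every instance.

### 2.4 Sparse solutions

When the budget is a large multiple of the radius, the base of the exponential approaches one. Appendix B.4 proves the following rate.

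**Theorem 2.2.** *Fix $k\ge1$. For $m\ge m_0(k)$, $r\ge m$ and $2\le\rho\le m^{k-1/2}$,*

$$
\log M(m,k,r,\rho r)=\Theta_k\!\left(\frac{m\,(\log\rho)^{1-1/k}}{\rho^{1/k}}\right).
$$

Each lower bound comes with a distribution on instances. Under it, any strategy within the budget retains a *feasible* point with probability at most the reciprocal of the bound. Accepting $\epsilon$-optimal solutions therefore does not improve either worst-case rate. A predictor that respects the budget and has coverage $1-\alpha$ needs at least $1-\alpha$ times as many distinct outputs as the lower bound.

### 2.5 Building strategy sets from data

The construction first clusters the solutions in Hamming distance, if needed. Each solution is then represented by the set $X$ of variables on which it differs from its center.

The rest proceeds in rounds. A round assigns to each $X$ a set $Q$ that contains most of it, frees the variables in $Q$, and passes $X\setminus Q$ to the next round. Algorithm 1 proposes the sets $Q$. Its parameters are specified in Appendix B.

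**Algorithm 1** Conditional frequency thresholding

**Require:** Nonempty family $P'$ of sets, threshold $\tau\in(0,1]$, tolerance $\delta>0$, length $s$. For a tuple $T$, let $Q(T)$ consist of the variables that occur in at least a $\tau$ fraction of the members of $P'$ containing $T$.

**Returns:** A set of variables to free, or failure.

1. Draw $X$ uniformly from $P'$, and let $T$ be empty.
2. While $|T|<s$ and $|X\setminus Q(T)|>\delta$, append to $T$ a uniform element of $X\setminus Q(T)$.
3. If $|T|<s$, return $Q(T)$. Otherwise fail.

The next theorem is proved in Appendix B.5.

**Theorem 2.3.** *Let $K$ be in the range of Theorem 2.1 or 2.2, and let $\bar M$ be the corresponding upper bound. Given $A$, $x^0$, $r$ and $x^\star(\theta_1),\dots,x^\star(\theta_d)$, a randomized algorithm finds at most $\bar M$ strategies, each with at most $K$ free variables, that together retain all $d$ solutions. Its expected number of arithmetic operations is polynomial in $d$, $N$, $m$ and $\log(2k)$.*

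*Let $n_A\le(2m+1)^k$ be the number of distinct columns of $A$, and let $\alpha,\eta\in(0,1)$. Suppose the $\theta_i$ are i.i.d. and*

$$
d\ge \frac C\alpha\left(n_A\bar M\log(2\bar M)\log\frac2\alpha+\log\frac2\eta\right).
$$

*Then, with probability at least $1-\eta$, the output has the following property: for a new draw $\theta$, one of its strategies retains $x^\star(\theta)$ with probability at least $1-\alpha$.*

## 3 Conclusion

For families (1) with bounded integer columns, the number of strategies needed is controlled by the number of rows and the ratio of the budget to the radius. The bounds are informative when the binary variables greatly outnumber the rows. They say little about formulations with a separate big-$M$ row for each binary variable. The lists remain exponential in $m$, as the lower bounds require, and we do not show how to select the right strategy quickly for a new instance.

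The best dependence on $k$ in Theorem 2.1 is open. It is at least polynomial. Indeed, the columns $2^ae_i$ with $0\le a\le\log_2k$ have distinct subset sums, so fixing half of them for all right-hand sides takes at least $k^{m/2}$ strategies.

## References

Anonymous. Conformal variable fixing for mixed-integer optimization. Submitted to ICLR, 2027.

S. Berndt, K. Jansen, and A. Lassota. Tightness of sensitivity and proximity bounds for integer linear programs. *SOFSEM*, 2021. arXiv:2010.09255.

D. Bertsimas and B. Stellato. Online mixed-integer optimization in milliseconds. *INFORMS Journal on Computing*, 34(4), 2022.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

M. Braverman, G. Kol, S. Moran, and R. Saxena. Near optimal distributed learning of halfspaces for two parties. *COLT*, 2021.

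M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

L. Chen, Y. Mao, and G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

W. Cook, A. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

K. Dutta, A. Ghosh, and S. Moran. Uniform brackets, containers, and combinatorial Macbeath regions. *ITCS*, 2022.

F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

S. Gollapudi, K. Kollias, K. Munagala, and A. Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69(2), 1995.

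T. Koana, S. Kumabe, and J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

N. Mustafa. A simple proof of the shallow packing lemma. *Discrete & Computational Geometry*, 55, 2016.

Y. Ye and O. Bennouna. Solving linear and integer programs faster using data. arXiv:2605.25635, 2026.

## A Related literature

**Sparsification and containers.** Chen et al. (2026) reduce bounded-width set cover on $m$ elements to $2^{\epsilon m}$ instances with $O(m)$ sets. Koana et al. (2026) sparsify set cover and Hamiltonicity using a container lemma. This line of work counts small pieces of a canonical optimum and turns the count into a list of sparse instances. We use the same principle. Conditional occupancy probabilities also drive the container algorithm of Campos & Samotij (2024).

In our setting solutions can be arbitrarily large, so the number of small pieces grows with $N$. The additional step is to stop while some of the solution is still uncovered. Each solution then has many usable pieces, which cancels that growth, and later rounds cover the remainder. Our lower bounds concern the whole class (1), and special cases such as set cover may have better rates.

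**Packings and brackets.** Lemma B.1 adapts the packing argument of Haussler (1995) and its shallow version (Mustafa, 2016). It gives a cover by Hamming balls. A cover by strategies is a cover by subcubes, also called brackets, and bounded VC dimension alone does not provide one of bounded size. Braverman et al. (2021) construct $(m/\gamma)^{O(m)}$ containers for halfspaces, which correspond here to sign patterns of linear programming reduced costs. Dutta et al. (2022) relate containers to brackets and amplify partial covers by iteration. Theorem 2.1 gives a bound of this kind for integer optima, which need not follow any pattern of reduced costs.

**Proximity and learned restrictions.** Classical results bound the distance between integer and fractional optima (Cook et al., 1986; Eisenbrand & Weismantel, 2020). These bounds can be exponential in $m$, and we do not use them. Ye & Bennouna (2026) learn an affine subspace containing optimal solutions. Gollapudi et al. (2026) approximate the smallest single subgraph with prescribed coverage.

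## B Proofs

### B.1 Rigid families

Write $a(T)=\sum_{j\in T}a_j$. Call a family $\mathcal F$ of subsets of $[N]$ *rigid* if, for all $X,Y\in\mathcal F$ and $R\subseteq[N]$,

$$
a(X\cap R)=a(Y\cap R)\quad\Longrightarrow\quad X\cap R=Y\cap R.
$$

The supports of the solutions $x^\star(\theta)$ form a rigid family. To see this, take two such solutions $x,y$ with $A_Rx_R=A_Ry_R$. Exchanging $x_R$ and $y_R$ preserves both $Ax$ and $Ay$. Optimality of both solutions gives $c_R^Tx_R=c_R^Ty_R$, so the exchanged vectors are also optimal. Lexicographic minimality of both then gives $x_R=y_R$.

Rigidity is preserved by three operations:

- passing to a subfamily;
- replacing each $X$ by $X\setminus Q$, for a fixed $Q$;
- replacing each $X$ by $X\triangle X_0$, for a fixed $X_0$, and negating the columns in $X_0$.

We call the last operation *recentering*. After recentering at $x^0$, all sets have size at most $r$. If $a_j=0$, rigidity with $R=\{j\}$ shows that all members agree on $j$. We fix and delete such variables.

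A list of sets *contains* $\mathcal F$ if each member of $\mathcal F$ is a subset of some $Q$ in the list. Each $Q$ gives a strategy: free $Q$ and fix all other variables as in the center.

Let $\Lambda(t)$ be the number of points of $\mathbf Z^m$ with $\ell_1$ norm at most $t$. For $0<z<1$ we have $\Lambda(t)\le z^{-t}\big(\frac{1+z}{1-z}\big)^m$. Taking $z=t/(t+m)$ gives, for $t>0$,

$$
\Lambda(t)\le\Big(1+\frac mt\Big)^t\Big(1+\frac{2t}m\Big)^m
\le\min\Big\{\big(e(1+2t/m)\big)^m,\ \big(e^2(1+m/t)\big)^t\Big\}. \tag{2}
$$

Also $\Lambda(k)\le(2m+1)^k$, since each such point is a sum of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_m\}$.

### B.2 Packing, counting and partial covers

We use the following inequality of Haussler (1995). If $X$ is a random member of a set family of VC dimension at most $D$, with indicator coordinates $X_j$, then

$$
\sum_j\mathbf E\,\mathrm{Var}\big(X_j\mid (X_i)_{i\ne j}\big)\le D. \tag{3}
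$$

**Lemma B.1 (Packing).** *Let $\ell>0$ and $L\ge1$. Let $P$ be a rigid family of sets of size at most $\ell$, with pairwise Hamming distances greater than $\ell/L$. Then $|P|\le(Ck^2L)^m$.*

*Proof.* If $R$ is shattered, its subsets have distinct sums, so $2^{|R|}\le\Lambda(k|R|)$. By (2), the VC dimension is at most $D=Cm\log(2k)$.

Put $\delta=\ell/L$ and $\pi=16D/\delta$. If $\pi\ge1$, rigidity gives $|P|\le\Lambda(k\ell)\le\Lambda(16kDL)$.

Otherwise, draw $X$ uniformly from $P$. Independently, include each variable in $R$ with probability $\pi$. Apply (3) to $X\cap R$ for each fixed $R$, and average over $R$. The event $j\in R$ is independent of $R\setminus j$, so

$$
\pi\sum_j\mathbf E\,\mathrm{Var}\big(X_j\mid R\setminus j,\ X\cap(R\setminus j)\big)\le D.
$$

Further conditioning cannot increase expected variance. Hence

$$
\sum_j\mathbf E\,\mathrm{Var}(X_j\mid R,\ X\cap R)\le\delta/16.
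$$

Given $R$ and $X\cap R$, the set $X$ is uniform on the members with that trace. The sum of conditional variances is half the expected distance between two independent such members. It is at least $\delta/4$ if there are two or more. Thus $X$ shares its trace with another member with probability at most $1/4$. By Markov's inequality, $|X\cap R|>4\pi\ell=64DL$ also has probability at most $1/4$.

For some $R$, at least half the members therefore have distinct traces of size at most $64DL$. These traces have distinct sums. In both cases $|P|\le2\Lambda(64kDL)$, and (2) finishes the proof. ∎

The next two lemmas share the following hypothesis.

**(H)** The family $\mathcal F$ is rigid. The variables are partitioned into classes $J_i$, and $|X\cap J_i|\le\beta_i$ for all $X\in\mathcal F$, where $\beta_i>0$. Put $B=\sum_i\beta_i$. The *profile* of a set $T$ is $(|T\cap J_i|)_i$. There are an integer $s\ge1$ and a number $V\ge1$ such that, for each profile of total at most $s$, the sets with that profile have at most $V$ distinct sums $a(T)$.

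The first lemma is a set-pair argument in the style of Bollobás (1965).

**Lemma B.2 (Counting).** *Under (H), for $0\le t\le s$, at most $V(eB)^t$ ordered tuples of $t$ distinct variables lie inside some member of $\mathcal F$.*

*Proof.* Fix a profile $(t_i)$ of total $t$, and fix a sum. For each set $T$ with this profile and sum that lies inside a member, choose one such member $X_T$. Include each variable of $J_i$ in $R$ independently with probability $\pi_i=t_i/(t_i+\beta_i)$. With $0^0=1$,

$$
\begin{aligned}
\mathbf P(X_T\cap R=T)&\ge\prod_i\pi_i^{t_i}(1-\pi_i)^{\beta_i-t_i}\\
&=\prod_i\Big(\frac{t_i}{\beta_i}\Big)^{t_i}\Big(1+\frac{t_i}{\beta_i}\Big)^{-\beta_i}
\ge e^{-t}\prod_i\frac{t_i!}{\beta_i^{t_i}}.
\end{aligned}
$$

By rigidity, these events are disjoint for different $T$. So there are at most $e^t\prod_i\beta_i^{t_i}/t_i!$ such sets. Summing over sums and profiles, the multinomial theorem gives at most $V(eB)^t/t!$ sets. Each has $t!$ orderings. ∎

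Take one class and $s=t=1$. For any rigid family of sets of size at most $\ell$, this gives

$$
\Big|\bigcup_{X\in\mathcal F}X\Big|\le e\ell\,\Lambda(k). \tag{4}
$$

**Lemma B.3 (Partial cover).** *Assume (H). Let all members have size at most $\ell$, where $0<\ell\le B$, and let $L\ge1$. There is a list of at most*

$$
Cm\log(2kL)\cdot V\,(eLB/\ell)^s
$$

*sets, each of size at most $2eLBV^{1/s}$, such that every $X\in\mathcal F$ satisfies $|X\setminus Q|\le2\ell/L$ for some $Q$ in the list.*

*Proof.* Set

$$
\delta=\ell/L,\qquad Z=eB/\delta\ge e,\qquad \tau=\frac1{2ZV^{1/s}},\qquad W=VZ^s.
$$

Let $P\subseteq\mathcal F$ be a maximal subfamily with pairwise distances greater than $\delta$. Say that $Q$ *serves* $X$ if $|X\setminus Q|\le\delta$. Every member of $\mathcal F$ is within distance $\delta$ of $P$, so it suffices to serve all of $P$.

Run Algorithm 1 on any nonempty $P'\subseteq P$. Let $\mu(T)$ be the fraction of its members that contain $T$. Since $\sum_j\mu(T\cup\{j\})\le\ell\mu(T)$, we have

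$$
|Q(T)|\le\ell/\tau=2eLBV^{1/s}.
$$

Also $T\subseteq Q(T)$, so the algorithm never appends a variable twice.

Each step chooses among more than $\delta$ variables. Given $X$, a particular tuple $T$ of length $t$ is therefore reached with probability at most $\delta^{-t}$, and only if $T\subseteq X$. Each step also multiplies $\mu(T)$ by less than $\tau$. By Lemma B.2, the probability of reaching length $s$ is at most

$$
V(eB)^s\,\delta^{-s}\,\tau^s=2^{-s}\le1/2.
$$

Call $T$ *poor* if $Q(T)$ serves less than a $1/(4W)$ fraction of $P'$. The algorithm returns $Q(T)$ only if that set serves the sampled $X$. Hence it returns at a poor tuple with probability at most

$$
\sum_{t<s}V(eB)^t\,\delta^{-t}\,\frac1{4W}=\frac{V}{4W}\sum_{t<s}Z^t\le\frac14.
$$

With probability at least $1/4$, it thus returns a set serving at least a $1/(4W)$ fraction of $P'$.

Start with $P'=P$. Repeatedly find such a set and remove the members it serves. This takes at most $1+4W\log|P|$ sets, and $\log|P|\le Cm\log(2kL)$ by Lemma B.1. ∎

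We apply this lemma in rounds. Assign each $X$ to one set $Q$ that the lemma provides for it. For each $Q$, the remainders $X\setminus Q$ form a rigid family, to which the next round is applied. Over the rounds, list lengths multiply and set sizes add. The last round uses (4) to contain all remainders in one set.

### B.3 Theorem 2.1

**Lemma B.4.** *There is an absolute constant $\rho_0\ge1$ such that every rigid family of sets of size at most $\ell$, where $\ell>0$, is contained in a list of at most $\exp(Cm\log^2(2k))$ sets of size at most $\rho_0\ell$.*

*Proof.* For $i\ge0$, put

$$
y_i=(5/4)^i,\qquad \ell_i=\ell e^{4-4y_i}.
$$

Then $\ell_0=\ell$ and $\ell_{i+1}=\ell_ie^{-y_i}$. Let $s_i$ be the least positive integer with $\log\Lambda(ks_i)\le s_iy_i$. It exists because $\Lambda$ grows polynomially.

At the start of round $i$, the remainders have size at most $\ell_i$. If $s_i=1$, take their union and stop. Otherwise, apply Lemma B.3 with one class and

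$$
B=\ell_i,\qquad s=s_i,\qquad V=\Lambda(ks_i),\qquad L=2e^{y_i}.
$$

The new remainders have size at most $\ell_{i+1}$.

*Size.* The set added in round $i$ has size at most $4e^{1+2y_i}\ell_i$. For the last round this follows from (4). The total is at most $\rho_0\ell$, where $\rho_0=4e^5\sum_{i\ge0}e^{-2y_i}$.

*Number.* In every round before the last, $y_i<\log\Lambda(k)\le k\log(2m+1)$. So there are $O(\log(2km))$ rounds. The logarithm of the list length in round $i$ is $O(s_iy_i+\log(2km))$. The second terms sum to $O(\log^2(2km))=O(m\log^2(2k))$. It remains to bound $\sum_is_iy_i$.

Consider a round with $s_i\ge2$. Put $z=k(s_i-1)/m$ and $\xi=zy_i/k$, so that $s_iy_i\le2m\xi$. Minimality of $s_i$ and (2) give

$$
\xi<z\log(1+1/z)+\log(1+2z). \tag{5}
$$

Since $z\le k\xi$, we get $\xi<1+\log(1+2k\xi)$, and so $\xi=O(\log(2k))$. There are $O(\log(2k))$ rounds with $y_i<3k$. Together they contribute $O(m\log^2(2k))$.

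If $y_i\ge3k$, divide (5) by $z$ to obtain $y_i/k<\log(1+1/z)+2$. Thus $1/z>e^{y_i/k-2}-1\ge e^{y_i/k-3}$, and

$$
\xi\le(y_i/k)\,e^{3-y_i/k}.
$$

Because $y_i$ grows geometrically, these rounds contribute $O(m)$ in total. ∎

*Proof of the upper bound.* Choose a maximal family of solutions with pairwise distances greater than $K/\rho_0$. By Lemma B.1 with $\ell=r$ and $L=\rho_0r/K$, it has at most $(Ck^2r/K)^m$ members. Assign each solution to a member within distance $K/\rho_0$. Recenter each cluster at that member, and apply Lemma B.4 with $\ell=K/\rho_0$. The resulting strategies have at most $K$ free variables, and their number is at most

$$
(Ck^2r/K)^m\exp\big(Cm\log^2(2k)\big)\le(C_kr/K)^m. \qquad∎
$$

*Proof of the lower bound.* Let $A$ have $n=\lfloor r/m\rfloor$ copies of each unit vector, padded with zero columns so that $N=r$. Impose $Ax=b$, with $b$ uniform on $\{0,\dots,n\}^m$. Suppose a strategy frees $K_i$ copies of $e_i$, where $\sum_iK_i\le K$. It retains a feasible point for at most $\prod_i(K_i+1)\le(1+K/m)^m$ values of $b$. This has probability at most

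$$
\Big(\frac{1+K/m}{n+1}\Big)^m\le(2K/r)^m. \qquad∎
$$

### B.4 Theorem 2.2

*Proof of the upper bound.* We first describe one round, for a rigid family of sets of size at most $\ell$ and a real parameter $q\ge2$. Put

$$
s=\lceil m/q\rceil,\qquad w=\lceil m\log q/q\rceil\le m.
$$

Let $J_i$ consist of the columns whose first nonzero entry is in row $i$. Partition the rows into $w$ groups of size at most $2m/w$. For a member $X$ and a group $G$, define

$$
\nu_G=1+\Big\lfloor\frac w\ell\sum_{i\in G}|X\cap J_i|\Big\rfloor.
$$

These are $w$ positive integers with sum at most $2w$, so there are at most $4^w$ vectors $\nu$. Split the family according to $\nu$. In each part we may take $\beta_i=\nu_G\ell/w$ for $i\in G$. Then

$$
\ell\le B\le4m\ell/w\le4\ell q/\log q.
$$

A column in $J_i$ equals $\pm e_i$ plus an integer vector of norm at most $k-1$. For a given profile $(t_i)$ of total at most $s$, the signed unit vectors have at most $\prod_i(t_i+1)\le2^s$ possible sums. So (H) holds with $V=2^s\Lambda((k-1)s)$. By (2), and since $\Lambda(0)=1$, we have $V^{1/s}=O_k(q^{k-1})$.

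Apply Lemma B.3 with $L=8$ to each part. The remainders have size at most $\ell/4$. The added sets have size $O_k(\ell q^k/\log q)$. The logarithm of their number, over all parts, is

$$
O_k\big(m\log q/q+\log q+\log(2m)\big).
$$

Now take $2\le q_0\le m^2$. In round $i$ use $\ell_i=r/4^i$ and $q_i=2^{i/k}q_0$. Stop when $4^i\ge(2m+1)^k$, which takes $O_k(\log m)$ rounds. By (4), the union of the final remainders has size at most $er$. Summing the geometric series, we obtain a list containing the family, with

$$
\text{set size }O_k\!\Big(\frac{rq_0^k}{\log q_0}\Big),\qquad
\log(\text{length})=O_k\!\Big(\frac{m\log q_0}{q_0}+\log^2m\Big).
$$

Choose $q_0=c_k(\rho\log\rho)^{1/k}$ with $c_k>0$ sufficiently small. If $\rho$ exceeds a constant depending on $k$, then $2\le q_0\le m^2$ and $\log q_0\ge(\log\rho)/k$. The set size is then at most $\rho r$. The term $m\log q_0/q_0$ has the claimed order, and it absorbs $\log^2m$ because $\rho\le m^{k-1/2}$. For the remaining bounded values of $\rho$, use Theorem 2.1 with $K=r$. ∎

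For the lower bound we build a block. Let $q=2^n$ and $t=\lfloor n/(2k)\rfloor$. The rows are $k$ disjoint copies of $\mathbf F_2^n$. A *type* is a tuple $(u,v^1,\dots,v^{k-1})$ with $u\cdot v^a=1$ for every $a$. Its column has a one in each of the $k$ corresponding rows.

Draw $u_1,\dots,u_t$ uniformly among linearly independent tuples. For each $j$ and $a$, draw $v_j^a$ independently and uniformly from

$$
U_j=\{v:\ u_i\cdot v=\mathbf 1[i=j]\text{ for all }i\},\qquad |U_j|=q/2^t.
$$

Call the $t$ types $(u_j,v_j^1,\dots,v_j^{k-1})$ *planted*. They occupy disjoint rows. No other type is supported on their rows, since $u_i\cdot v_j^a=0$ for $i\ne j$.

**Lemma B.5.** *For $n\ge n_0(k)$, any set $Q$ of at most $2^{-k-1}q^k$ types contains all planted types with probability at most $2^{-t/2}$.*

*Proof.* First let the $u_i$ be independent and uniform. They are linearly independent with probability at least $1-2^t/q\ge1/2$.

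Let $v=(v^1,\dots,v^{k-1})$ be uniform on $(\mathbf F_2^n)^{k-1}$, and define

$$
\begin{aligned}
f(u)&=\mathbf E_v\,\mathbf 1_Q(u,v),\\
H_j(v)&=2^{(t-1)(k-1)}\,\mathbf 1[u_i\cdot v^a=0\text{ for all }i\ne j\text{ and all }a],\\
Y_j&=\mathbf E_v\big[\mathbf 1_Q(u_j,v)H_j(v)\big].
\end{aligned}
$$

Given linearly independent $u_1,\dots,u_t$, the planted types are independent. The $j$th lies in $Q$ with probability at most $2^{k-1}Y_j$.

The function $H_j$ does not involve $u_j$. If the $2(k-1)$ vectors in $v$ and $v'$ are linearly independent, then $H_j(v)$ and $H_j(v')$ are independent with mean one. At most a $4^{k-1}/q$ fraction of the pairs $(v,v')$ fail this condition. In all cases $|H_j-1|\le2^{(t-1)(k-1)}$. Expanding the square gives

$$
\mathbf E\big(Y_j-f(u_j)\big)^2\le4^{t(k-1)}/q\le4^{-t}.
$$

By Chebyshev's inequality, $Y_j\le f(u_j)+2^{-k-1}$ for all $j$, except with probability at most $t4^{k+1-t}$. Also $\mathbf Ef\le2^{-k-1}$. Conditioning on linear independence costs a factor of at most two. The probability in the lemma is therefore at most

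$$
2\Big[\big(2^{k-1}\mathbf Ef+\tfrac14\big)^t+t4^{k+1-t}\Big]\le2\big[2^{-t}+t4^{k+1-t}\big].
$$

This is at most $2^{-t/2}$ for large $n$. ∎

*Proof of the lower bound.* Take the least $n\ge n_0(k)$ with $8\rho n\le2^{-k-1}q^k$. Then

$$
q=\Theta_k\big((\rho\log\rho)^{1/k}\big),\qquad t=\Theta_k(\log\rho).
$$

Since $\rho\le m^{k-1/2}$, we have $kq\le m$ for large $m$.

Use $p=\lfloor m/(kq)\rfloor$ disjoint blocks, padded with zero rows. Repeat every type $h=\lfloor r/(pt)\rfloor$ times. As $pt\le m\le r$, we have $h\ge r/(2pt)$. Plant types independently in each block. Impose $Ax=b$, where $b$ equals $h$ on the rows of planted types and zero elsewhere. The only feasible point consists of all copies of the planted types. It has $pth\le r$ ones.

Consider a strategy with at most $\rho r$ free variables that retains a feasible point of some instance. It fixes at most $r$ variables to one. Call a type *available* if none of its copies is fixed to zero. There are at most $2\rho r/h\le4\rho pt$ available types. So at least $p/2$ blocks have at most $8\rho t\le2^{-k-1}q^k$ of them.

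By Lemma B.5, the strategy retains the feasible point of a random instance with probability at most $2^{-pt/4}$. Finally,

$$
pt=\Theta_k\big(m\rho^{-1/k}(\log\rho)^{1-1/k}\big). \qquad∎
$$

### B.5 Theorem 2.3

*Proof. Construction.* The stored solutions form a rigid family, so both upper-bound constructions apply to them. Each round partitions the stored solutions and therefore has at most $d$ nonempty subproblems. There are $O(\log(2N))$ rounds before all remainders are empty, because the size bound at least halves in each round.

Maximal separated subfamilies are found greedily. A run of Algorithm 1 has at most $N$ steps, each of which computes empirical frequencies. By the proof of Lemma B.3, a run serves the required fraction with probability at least $1/4$, and this can be checked. Each success removes at least one set. The parameters $s_i$ in Lemma B.4 are $O(m\log(2k))$ and can be found by direct search, using $\Lambda(t)=\sum_{j=0}^m2^j\binom mj\binom tj$ for integer $t$. The expected number of operations is therefore polynomial.

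*Coverage.* Order each class of identical columns of $A$ by increasing cost, breaking ties by decreasing index. Every $x^\star(\theta)$ uses an initial segment of this order, since otherwise a swap would lower its cost or its lexicographic rank. Thus $x^\star(\theta)$ is determined by its vector of $n_A$ class counts. Fixing a variable imposes a threshold on one count. The solutions $x^\star(\theta)$ retained by a strategy are therefore those whose counts lie in an axis-parallel box.

We use two results of Blumer et al. (1989). First, unions of at most $\bar M$ boxes in $\mathbf R^{n_A}$ have VC dimension $D=O(n_A\bar M\log(2\bar M))$. Second, if $d\ge(C/\alpha)(D\log(2/\alpha)+\log(2/\eta))$, then with probability at least $1-\eta$ every such union that contains all $d$ sample points has probability at least $1-\alpha$. The output of the algorithm defines one of these unions. ∎
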